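# The Rise and Fall of Prompt Memory in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models get worse when their prompts get long, but known capacity bounds for prompt tuning show only that memory stops growing. We determine how much a fixed transformer can memorize at every prompt length, and prove that this amount eventually decreases. For almost every unmasked ReLU transformer with at least two layers and embedding dimension $d\ge4$, soft prompts of length $n$, taken from a large enough fixed ball, can independently set

$$\widetilde\Theta\Big(\min\big\{n,\;1+(n\varepsilon)^{-2d/(d+3)}\big\}\Big)$$

answers with margin $\varepsilon$. The upper bound holds for all weights. Memory thus grows linearly, peaks at length $\varepsilon^{-2d/(3d+3)}$, and then decays to a polylogarithmic level, even though every prompt token is optimized. Masked transformers show a similar rise and fall when the input precedes the prompt. When the input follows the prompt, their memory is polylogarithmic at every length.

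## 1 Introduction

Prompt tuning adapts a frozen transformer (Vaswani et al., 2017) by choosing tokens that accompany every input (Lester et al., 2021). Each additional token brings $d$ free parameters, so one might expect a longer prompt to store more. For short prompts, experiments do show roughly linear growth (Kuratov et al., 2025). For long prompts, they show a decline in performance (Hsieh et al., 2024; Levy et al., 2024; Liu et al., 2024).

Meyer et al. (2025) set out to explain this decline for arbitrary weights. They bound the memory of a prompt by a linear function of its length, and also by a constant that does not depend on the length. These two bounds describe a plateau. They leave open whether a longer prompt is ever worse than a shorter one, and whether either bound is attained. We study the following questions:

*How much can a given transformer memorize from a prompt of a given length? Does this amount decrease when the prompt becomes long?*

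We answer both, up to logarithmic factors, for almost every transformer in their unmasked model. Let $\varepsilon$ be the required margin, and put

$$\alpha=\frac{2d}{d+3},\qquad n^*=\varepsilon^{-2d/(3d+3)}.$$

| Prompt length | Number of answers that can be memorized |
|---|---|
| $n\le n^*$ | $n$ |
| $n^*\le n\le1/\varepsilon$ | $(n\varepsilon)^{-\alpha}$ |
| $n\ge1/\varepsilon$ | at most polylogarithmic in $1/\varepsilon$ |

For large $d$, the peak is near $\varepsilon^{-2/3}$ and the subsequent decay is nearly quadratic in $n$.

The mechanism is as follows. An input can retrieve only a polylogarithmic amount of information by attending to fixed prompt tokens. All further memory comes from prompt tokens that attend to the input, pass it through their MLP, and are then read back. Such a token acts as one neuron of a shallow network. It receives the input with weight about $1/n$ and is read with weight about $1/n$. Unrelated contributions from $n$ tokens add up to about $n^{-3/2}$, which falls below $\varepsilon$ at $n\approx\varepsilon^{-2/3}$. Beyond this length, many tokens must be spent on each stored answer.

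### 1.1 Contributions

- We bound the memory of every unmasked ReLU transformer by $\widetilde O(\min\{n,1+(n\varepsilon)^{-\alpha}\})$. The exponent does not depend on the depth or on the input length (Section 4.1).
- We prove a matching lower bound for almost every choice of weights with at least two layers (Section 4.2). Together, the two bounds prove that memory degrades and locate the best prompt length (Section 4.3).
- For masked attention, we show that the position of the input decides between polylogarithmic and polynomial memory (Section 5.1).
- We prove a decay bound with exponent $2$ that allows layer normalization, rotary encodings and any Lipschitz activation. No larger exponent holds in every dimension (Section 5.2).

### 1.2 Related Works

**Capacity of Prompt Tuning.** The length-free bound of Meyer et al. (2025) rests on a cover of all prompts with logarithmic size $O(\varepsilon^{-d}\log(1/\varepsilon))$. That cover also accounts for the outputs at the prompt positions. For the usual objective, which discards those outputs, we show that the correct exponent is $2d/(3d+3)<2/3$. Meyer et al. (2026) bound the number of sequences that a finite-precision transformer can generate. The bounds in both papers are nondecreasing in the prompt length. Universality theorems (Wang et al., 2023; Hu et al., 2025; Hsu and Lai, 2026) let the network or the norm of the prompt depend on the accuracy, whereas we fix both.

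**Dilution of Attention.** With bounded logits, one token has influence about $1/n$ on another (Hahn, 2020), up to logarithmic factors under a mask (Xiang, 2026; see also Barbero et al., 2024). Yu et al. (2026) show that very long hard prompts give the same answer to queries with the same length and last token. Dilution accounts for the endpoint $n\approx1/\varepsilon$ of our law, and we use it throughout. It does not count how much can be stored before that point. We show that the decline begins polynomially earlier.

**Shallow Networks and Attention Sketches.** The exponent $\alpha$ is the metric entropy exponent of shallow ReLU networks (Siegel and Xu, 2024). It originates in the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996). We borrow two strategies from Makovoz (1996) and Siegel and Xu (2024): local approximation followed by sampling, and nearly orthogonal ridge functions. Their theorems do not apply directly here. Our neurons are tokens of a deep network with given weights, they interact with each other, and their kinks are curved. Summarizing attention by moments is also a known technique (Alman and Song, 2023; Chen et al., 2026).

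### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $[k]=\{1,\dots,k\}$, and $\mathcal B$ for the closed ball of radius $r$ in $\mathbb R^d$. A prompt is $P\in\mathcal B^n$, an input is $X\in\mathcal B^m$, and $\bar n=n+m$. The max norm of a sequence is the largest norm of its tokens.

Throughout, $0<\varepsilon\le1/4$. Unless stated otherwise, constants $c,C>0$ depend on the transformer, on $r$ and on $m$. They never depend on $n$ or $\varepsilon$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors $C\log^C(1/\varepsilon)$.

## 2 Transformers and Their Memory

### 2.1 The Transformer Architecture

We use the architecture of Meyer et al. (2025).

**Definition 2.1 (Transformer).** A layer has $h$ heads with weights $W_{\rm q}^i,W_{\rm k}^i\in\mathbb R^{s\times d}$, $W_{\rm v}^i\in\mathbb R^{s'\times d}$ and $W_{\rm o}^i\in\mathbb R^{d\times s'}$. Put $A^i=(W_{\rm k}^i)^\top W_{\rm q}^i$ and $B^i=W_{\rm o}^iW_{\rm v}^i$. For a token $x$ and a positive measure $\mu$, let

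$$\Gamma(x,\mu)=\sum_{i=1}^hB^i\,\frac{\int y\,e^{\langle A^ix,y\rangle}\,d\mu(y)}{\int e^{\langle A^ix,y\rangle}\,d\mu(y)},\qquad \operatorname{MLP}(z)=z+W_2\operatorname{ReLU}(W_1z+b_1)+b_2 .$$

The layer maps the token $x_j$ to $\operatorname{MLP}\big(x_j+\Gamma(x_j,\sum_{i\in T_j}\delta_{x_i})\big)$. Here $T_j=[\bar n]$ for unmasked attention and $T_j=[j]$ for masked attention. A transformer $\tau$ is a composition of $l$ layers.

"Almost every" refers to Lebesgue measure on all weights and biases. Unless stated otherwise, the output $f_P(X)$ consists of the last $m$ columns of $\tau([P,X])$.

Each head takes a convex combination, so hidden states are bounded independently of $n$. After division by $|T_j|$, the numerators and denominators in $\Gamma$ are averages of Lipschitz functions, and the denominators are bounded below. Hence, if two sequences entering a layer differ by $e_i$ at position $i$, their images differ at position $j$ by at most

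$$C\Big(e_j+\frac1{|T_j|}\sum_{i\in T_j}e_i\Big).\tag{1}$$

In particular, $f_P(X)$ is $C$-Lipschitz in $(P,X)$ for the max norm.

### 2.2 Two Measures of Memory

A *question* is an input $X$ together with the index $\iota$ of one output entry.

**Definition 2.2 (Memorized Answers).** The questions $(X^i,\iota_i)_{i\le k}$ are *memorizable* at length $n$ with margin $\varepsilon$ if there are thresholds $\theta_i$ such that, for every $\xi\in\{\pm1\}^k$, some $P\in\mathcal B^n$ satisfies

$$\xi_i\big(f_P(X^i)_{\iota_i}-\theta_i\big)\ge\varepsilon\qquad\text{for all }i\le k.$$

The largest such $k$ is denoted $K(n,\varepsilon)$. It is the fat-shattering dimension of the class of prompted maps.

**Definition 2.3 (Memorized Bits).** Two prompts are *$\varepsilon$-distinct* if their outputs differ by more than $\varepsilon$ on some question. We write $H(n,\varepsilon)$ for the binary logarithm of the largest number of pairwise $\varepsilon$-distinct prompts of length $n$.

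**Remark 2.4.** If the output is multiplied by a readout gain $G$, a unit margin on the result corresponds to $\varepsilon=1/G$.

## 3 Covering, Packing and Shattering

Our proofs use the following classical results.

**Proposition 3.1.**

1. (Alon et al., 1997, Lemma 3.5.) Suppose a class of $[0,1]$-valued functions on $k$ points has fat-shattering dimension $K$ at margin $\varepsilon/4$. Then it has a uniform $\varepsilon$-cover of logarithmic size $O((1+K)\log^2(k/\varepsilon))$.
2. (Gilbert–Varshamov; Massart, 2007, Lemma 4.7.) There are at least $e^{k/8}$ vectors in $\{\pm1\}^k$ that pairwise differ in more than $k/4$ places.
3. (Warren; Matoušek, 2002, Theorem 6.2.1.) Any $q$ polynomials of degree at most $\Delta$ on $\mathbb R^d$ realize at most $(C_d\Delta q)^d$ sign vectors in $\{-,0,+\}^q$.
4. (Pinelis, 1994.) Take $q$ independent copies of a random vector of norm at most $b$ in a Hilbert space. Their mean is farther than $u$ from its expectation with probability at most $2e^{-qu^2/(8b^2)}$.

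The last item gives Maurey's lemma: a convex combination of vectors of norm at most $b$ is within $3b/\sqrt q$ of an average of $q$ of them, with repetitions allowed.

The two measures of memory agree up to logarithmic factors.

**Lemma 3.2.** For every transformer, masked or not,

$$K(n,\varepsilon)\le H(n,\varepsilon)\le C\big(1+K(n,\varepsilon/C)\big)\log^2(1/\varepsilon).$$

Moreover, $H(n,\varepsilon)\le Cn\log(1/\varepsilon)$ and $K(n,\varepsilon)\le(C/\varepsilon)^{dm}$.

*Proof.* Prompts that realize different labelings are $\varepsilon$-distinct, so $K\le H$. Distinct prompts remain $\varepsilon/2$ apart on a $c\varepsilon$-net of the inputs, so Proposition 3.1(1) gives the second inequality. Rounding each prompt token to a $c\varepsilon$-net gives the third, as in Meyer et al. (2025).

Finally, take two questions of a memorizable family that have the same entry, with inputs $X$ and $X'$. Comparing the labelings $(+,-)$ and $(-,+)$ gives

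$$\sup_P|f_P(X)-f_P(X')|\ge2\varepsilon.\tag{2}$$

These inputs are therefore $c\varepsilon$-separated, which gives the last inequality. ∎

## 4 The Memory of Transformers at Every Prompt Length

In this section attention is unmasked. We state the upper bound in Section 4.1 and the lower bound in Section 4.2, and combine them in Section 4.3.

### 4.1 An Upper Bound for Every Transformer

**Theorem 4.1.** For every unmasked transformer, every $r>0$ and every $m\ge1$,

$$K(n,\varepsilon)\le H(n,\varepsilon)\le\widetilde O\big(\min\{n,\,1+(n\varepsilon)^{-\alpha}\}\big).$$

The bound holds for fully optimized soft prompts. It therefore also covers text prompts and prompts that contain irrelevant material. Bounded additive positional encodings only change $r$.

*Sketch of Proof.* Each layer depends on its context through polylogarithmically many moments, and the input moves these moments by $O(1/n)$. We cut the token space into $\widetilde O(\eta^{-d})$ cells. On each cell, the response of a token to the input is polynomial in the token, except on a fraction $\eta$ of the inputs, where the error is $O(\eta/n)$. We record the polynomial part and estimate the remainder from $\eta^{-d}$ sampled tokens. The resulting error is $O(\eta^{(d+3)/2}/n)$, which we set equal to $\varepsilon$. We repeat this layer by layer. ∎

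Appendix A contains the full proof.

### 4.2 A Lower Bound for Almost Every Transformer

**Theorem 4.2.** Let $d\ge4$, $l\ge2$ and $hs\ge d$. For almost every unmasked transformer there is $r_0<\infty$ such that, for every $r>r_0$ and $m\ge1$,

$$1+H(n,\varepsilon)\ge c\,\min\{n,\,1+(n\varepsilon)^{-\alpha}\}.$$

**Remark 4.3.** The usual choice $s=d/h$ satisfies the hypothesis. The condition on $r$ ensures that a prompt can reach the kink of one ReLU. One can take $r_0=|\beta|/|(I+\sum_iB^i)^\top w|$, where $w$ and $\beta$ are the weights and bias of any one neuron, and all quantities belong to the first layer. Two layers are necessary, by Proposition 5.1.

*Sketch of Proof.* We place a fixed fraction of the prompt within $O(1/n)$ of the kink of one first-layer neuron. The input then decides which of these tokens activate the neuron. We split the tokens into $N$ blocks. Each block stores a bit by using one of two sets of small displacements. The two sets have equal power sums, so their smooth effects cancel and only a thin ridge function of the input remains. For generic attention weights these ridges are nearly orthogonal. This yields $e^{N/8}$ prompts at mutual distance at least $cN^{-1/\alpha}/n$. ∎

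Appendix B contains the full proof.

### 4.3 Degradation with Long Prompts

**Corollary 4.4.** Under the hypotheses of Theorem 4.2, both $1+K(n,\varepsilon)$ and $1+H(n,\varepsilon)$ are

$$\widetilde\Theta\big(\min\{n,\,1+(n\varepsilon)^{-\alpha}\}\big).$$

They are $\widetilde\Theta(n^*)$ at length $\lceil n^*\rceil$ and $\widetilde O(1)$ at every length $n\ge1/\varepsilon$. As $\varepsilon\to0$, prompts of all lengths together store $\widetilde\Theta(n^*)$ bits.

*Proof.* Combine Theorems 4.1 and 4.2 with Lemma 3.2. For the last claim, Appendix A.3 gives a single cover with $\widetilde O(1)$ bits for all lengths $n\ge C/\varepsilon$. Specifying one of the remaining lengths costs $O(\log(1/\varepsilon))$ bits. ∎

Above capacity, even partial recall fails.

**Corollary 4.5.** Fix any $k$ questions and thresholds, and draw the labels uniformly at random. With probability at least $1-e^{-u}$, no prompt of length $n$ answers more than a fraction

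$$\frac12+\sqrt{\frac{H(n,\varepsilon/2)+u}{2k}}$$

of them correctly with margin $\varepsilon$.

*Proof.* A maximal $\varepsilon/2$-distinct family approximates every prompt within $\varepsilon/2$. The approximation preserves the sign of every answer that has margin $\varepsilon$. Apply Hoeffding's inequality to each member of the family and take a union bound. ∎

## 5 Masked Attention and General Architectures

### 5.1 The Position of the Input

Under a mask, a prompt that precedes the input cannot attend to it. This removes the mechanism of Theorem 4.2, and the moment expansion alone gives a strong bound.

**Proposition 5.1.** Suppose that $\tau$ is masked and the prompt precedes the input, or that $\tau$ has one layer. Then $H(n,\varepsilon)\le C\log^{d+1}(1/\varepsilon)$ for every $n$.

The proof is in Appendix A.3. Now place the input first, and let $f_P(X)$ be the last column of $\tau([X,P])$. Lemma 3.2 holds with the same proof.

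**Theorem 5.2.** For every masked transformer with the input first,

$$H(n,\varepsilon)\le\widetilde O\big(\min\{n,\,1+(n\varepsilon)^{-2}\}\big).$$

If $d\ge4$, $l\ge2$ and $hs\ge d$, then for almost every such transformer and every $r>r_0$,

$$1+H(n,\varepsilon)\ge c\,\min\{n,\,1+(n\varepsilon)^{-\alpha}\}.$$

With the same weights, moving the input to the front therefore raises the peak memory from polylogarithmic to polynomial in $1/\varepsilon$. Long prompts then erase this gain. The two exponents differ by $6/(d+3)$, which is less than $0.008$ for $d=768$. The gain agrees qualitatively with Liu et al. (2024), who found that key-value retrieval improves sharply when the query is also placed before the data.

The lower bound is proved in Appendix B, together with Theorem 4.2. The upper bound follows from the next result.

### 5.2 Generalization to Other Layers

Consider masked or unmasked layers of the form

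$$x_j\longmapsto F\Big(x_j,\ \frac1{|T_j|}\sum_{i\in T_j}G_{ji}(x_j,x_i)\Big),\tag{3}$$

where $G_{ji}$ takes values in $\mathbb R^{d'}$. The maps may depend on the layer. We assume that they are bounded by $L\ge\max\{2,r\}$ and are $L$-Lipschitz in each argument.

Softmax attention has this form: $G_{ji}$ lists the numerator and denominator terms of all heads, and $F$ does the rest. Composing with projections onto the relevant compact convex sets makes the bounds global. Thus (3) allows rotary encodings, layer normalization with a positive stabilizer, and any locally Lipschitz MLP.

**Theorem 5.3.** Consider $l$ layers of the form (3). Let the input occupy any fixed $m$ positions other than the last, and read the output at the last position. There is an absolute constant $C_0$ such that, with $\Lambda=(C_0L(m+\log\bar n))^{C_0l}$, any $k$ memorizable questions satisfy

$$k\le C_0\,l\,(d+d')\Big(1+\frac{\Lambda^2}{(n\varepsilon)^2}\Big)\log^2\frac{k\bar n\Lambda}{\varepsilon}.$$

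If $n\varepsilon\ge\Lambda$, then $k\le d$.

This setting includes inputs that end with a common token, such as a question mark. The exponents of the logarithms do not depend on $d$. Since $\alpha\to2$ as $d\to\infty$, Theorem 5.2 shows that no decay exponent larger than $2$ holds in every dimension.

*Sketch of Proof.* We record the computation on one reference input at a few sampled positions. For every other input, we estimate only its difference from the reference. This difference has size about $1/n$, so $q$ samples estimate it within about $1/(n\sqrt q)$. ∎

Appendix C contains the full proof.

## 6 Conclusion

For almost every unmasked ReLU transformer with at least two layers, we determined prompt memory at every length, up to logarithmic factors. Memory peaks and then declines, and no choice of bounded prompt tokens prevents the decline.

The results have three limits. First, the constants can be exponential in the depth and in the size of the attention logits, so the theorems give scaling laws and not numerical predictions for trained models. Second, the lower bound uses soft prompts and the kink of ReLU, and the upper bounds do not cover local attention or logits that grow with the length. Third, for masked attention with the input first, the decay exponent is only located in $[\alpha,2]$.

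## A Proof of Theorem 4.1 and Proposition 5.1

### A.1 Reduction to Moments

A *gate pattern* $\pi$ replaces each ReLU of the network by either the identity or zero. The *true* pattern of a computation uses the identity exactly where the pre-activation is positive.

Choose radii $r=r_1\le\dots\le r_{l+1}=\bar r$, with $\bar r\ge1$, that have the following property. If $|x|\le r_t$ and $|g|\le1+r_t\sum_i\|B^i\|$, with the $B^i$ of layer $t$, then the MLP of layer $t$ maps $x+g$ into the ball of radius $r_{t+1}$ under every gate pattern.

Let $D=\lceil C\log(1/\varepsilon)\rceil$, and define the vector of scaled monomials

$$\phi(x)=\big(x^\gamma/(2\bar r)^{|\gamma|}\big)_{|\gamma|\le D+1},$$

where $\gamma$ is a multi-index of total degree $|\gamma|$. It has $O(D^d)$ entries. On the ball of radius $\bar r$, it is bounded and Lipschitz uniformly in $D$. Let $\mathcal M_t$ be the convex hull of $\{\phi(x):|x|\le r_t\}$.

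In layer $t$, replace the exponential by its Taylor polynomial of degree $D$. For a probability measure $\mu$, each numerator and denominator becomes linear in $M=\int\phi\,d\mu$. The coefficients are fixed multiples of $(2\bar r)^{|\gamma|}(A^ix)^\gamma/\gamma!$. They and their derivatives in $x$ are square-summable uniformly in $D$.

The denominators lie in a fixed interval $[z_0,z_1]$ with $z_0>0$. On this interval, replace $1/z$ by $z_1^{-1}\sum_{j=0}^D(1-z/z_1)^j$. We obtain a map $\widetilde\Gamma_t(x,M)$ on $\{|x|\le r_t\}\times\mathcal M_t$ with three properties:

- it is a polynomial of degree $O(D^2)$;
- its first and second derivatives are bounded uniformly in $D$;
- it is within $Ce^{-cD}$ of $\Gamma(x,\mu)$.

By (1), using $\widetilde\Gamma_t$ in every layer changes the outputs by at most $\varepsilon$, for every $n$. We work with this modified network.

Given $S=(M_1,\dots,M_l)\in\mathcal M:=\prod_t\mathcal M_t$, we can run a single token $p$ through the network:

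$$x_1(p,S)=p,\qquad x_{t+1}(p,S)=\operatorname{MLP}_t\big(x_t+\widetilde\Gamma_t(x_t,M_t)\big).$$

The state $x_t$ depends only on $p$ and $M_1,\dots,M_{t-1}$. Let $a_\nu(p,S)$ be the pre-activation of neuron $\nu$. All states and pre-activations are $C$-Lipschitz in $(p,S)$.

We write $x_t^\pi$ and $a_\nu^\pi$ for their versions under a fixed pattern $\pi$. For fixed $S$, both $a_\nu^\pi$ and $\phi(x_t^\pi)$ are polynomials in $p$ of degree at most $\Delta=CD^C$. By induction on the layers, the signs of all the $a^\pi_\nu(p,S)$ determine the true pattern at $(p,S)$.

### A.2 The Response of One Token

For a list of $k$ vectors, put $\|(v_i)\|_k^2=\frac1k\sum_i|v_i|^2$.

**Lemma A.1.** Let $S^0,\dots,S^k\in\mathcal M$ satisfy $|S^i-S^0|\le\delta$. Let $t\le l$ and $0<\eta\le1$. There is a linear space of dimension at most $C(D\log 2k)^C\eta^{-d}$ from which every vector

$$G(p)=\big(\phi(x_t(p,S^i))\big)_{i\in[k]},\qquad p\in\mathcal B,$$

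has distance at most $C\delta\eta^{3/2}$ in the norm $\|\cdot\|_k$.

*Proof.* **Cells.** By Proposition 3.1(3), the list of true patterns at $(p,S^1),\dots,(p,S^k)$ takes at most $T=(C\Delta k)^d$ values as $p$ varies. Sample $\lceil3\eta^{-1}\log T\rceil$ indices uniformly from $[k]$. Two lists that differ at more than $\eta k$ indices agree on the sample with probability at most $T^{-3}$. Hence some sample $I$ distinguishes all such pairs.

Choose $C_1$ so that replacing $S^0$ by $S^i$ moves each pre-activation by at most $C_1\delta$. Partition $\mathcal B$ into cells according to the signs of the following polynomials, over all $\pi$, all $\nu$ and all integers $j$ in the stated ranges:

1. each coordinate of $p$ minus $j\eta$, for $|j|\le r/\eta+1$;
2. $a_\nu^\pi(p,S^0)-j\eta\delta$, for $|j|\le C_1/\eta+1$;
3. $a_\nu^\pi(p,S^i)$, for $i\in I$.

There are at most $(C\Delta\eta^{-1}\log T)^d$ cells.

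Let $p$ and $p'$ lie in the same cell. The first family gives $|p-p'|\le C\eta$. The third shows that their true patterns differ for at most $\eta k$ indices $i$. The second shows that they have the same true pattern at $S^0$, and that each neuron is of one of two types:

- *far*: $a_\nu(p,S^0)$ and $a_\nu(p',S^0)$ are both above $C_1\delta$ or both below $-C_1\delta$;
- *near*: $|a_\nu(p,S^0)-a_\nu(p',S^0)|\le\eta\delta$.

**Mixed differences.** Fix $i$. For any quantity $u$ computed by the network, put

$$\square u=u(p,S^i)-u(p,S^0)-u(p',S^i)+u(p',S^0).$$

We claim that $|\square u|\le C\delta\eta$, by induction along the computation. The mixed difference vanishes for the initial token and for each $M_t$. Affine maps preserve the bound.

For attention, apply the identity

$$\widetilde\Gamma_t(u^i)-\widetilde\Gamma_t(u^0)=\int_0^1\widetilde\Gamma_t'\big(u^0+\sigma(u^i-u^0)\big)[u^i-u^0]\,d\sigma$$

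to $u^0=(x_t(p,S^0),M_t^0)$ and $u^i=(x_t(p,S^i),M_t^i)$, and likewise at $p'$. The two derivatives differ by $O(\eta)$. The two increments are $O(\delta)$ and differ by $O(\delta\eta)$. So the bound is preserved.

For a far neuron, the four pre-activations have the same sign, so ReLU acts linearly on them. For a near neuron, the induction hypothesis gives

$$|a_\nu(p,S^i)-a_\nu(p',S^i)|\le\eta\delta+|\square a_\nu|\le C\delta\eta.\tag{4}$$

Since ReLU is 1-Lipschitz, $|\square\operatorname{ReLU}(a_\nu)|\le C\delta\eta$. This proves the claim.

**The linear space.** Fix one point $p'$ in each cell, and let $\pi_i$ be the true pattern at $(p',S^i)$. Let $p$ lie in the same cell. A neuron whose gate at $(p,S^i)$ differs from $\pi_i$ must be near. Its two pre-activations in (4) lie on opposite sides of zero, so $|a_\nu(p,S^i)|\le C\delta\eta$. Imposing $\pi_i$ thus introduces an error $O(\delta\eta)$ in each layer. Layers with fixed gates are $C$-Lipschitz, so

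$$|x_t^{\pi_i}(p,S^i)-x_t(p,S^i)|\le C\delta\eta.$$

This difference is zero for all but $\eta k$ indices. Hence $G(p)$ is within $C\delta\eta^{3/2}$ of $(\phi(x_t^{\pi_i}(p,S^i)))_{i\in[k]}$. The latter is a polynomial map of $p$ of degree at most $\Delta$, so its values span a space of dimension at most $(\Delta+1)^d$. Take the sum of these spaces over all cells. ∎

**Lemma A.2.** In Lemma A.1, suppose that $\delta\le C/n$, $n\varepsilon\le1$ and $\log k\le C\log(1/\varepsilon)$. Then the convex hull of $G(\mathcal B)$ has a $C\varepsilon$-cover of logarithmic size $\widetilde O((n\varepsilon)^{-\alpha})$.

*Proof.* Take $\eta=(n\varepsilon)^{2/(d+3)}$, so that $\eta^{-d}=(n\varepsilon)^{-\alpha}$. Split $G=G^\parallel+G^\perp$ by orthogonal projection onto the space of Lemma A.1. A convex combination of the vectors $G^\parallel(p)$ lies in a bounded ball of dimension $\widetilde O(\eta^{-d})$, which we cover by an $\varepsilon$-net.

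By Maurey's lemma, a convex combination of the vectors $G^\perp(p)$ is within $C\eta^{3/2}/(n\sqrt q)$ of an average of $q$ of them. For $q=\lceil\eta^{-d}\rceil$, this error is at most $C\varepsilon$. Since $G$ is $C$-Lipschitz, we may round the $q$ tokens to an $\varepsilon$-net of $\mathcal B$. Listing them costs $Cq\log(1/\varepsilon)$ bits. ∎

### A.3 Encoding a Prompt

Fix inputs $X^1,\dots,X^k$ with $\log k\le C\log(1/\varepsilon)$. We describe the outputs of any prompt $P$ to a decoder who knows these inputs.

Let $S^0$ list the moments of the layers when the network runs on $P$ alone, and let $S^i$ list them for $[P,X^i]$. Then

$$M_t^i=\frac1{\bar n}\Big(\sum_{j\le n}\phi(x_t(p_j,S^i))+\sum_{u\le m}\phi(x_t(X^i_u,S^i))\Big).\tag{5}$$

The right side involves only earlier layers, so induction gives $|S^i-S^0|\le C_2/n$. The outputs are the vectors $x_{l+1}(X_u^i,S^i)$.

First send a point $\widehat S^0\in\mathcal M$ within $\varepsilon$ of $S^0$. This takes $O(\log^{d+1}(1/\varepsilon))$ bits. If $n\varepsilon\ge1$, it determines the output on every input within $C\varepsilon$, by a rule that does not depend on $n$.

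Suppose now that $n\varepsilon<1$. Then $M_t^i$ lies in the closed convex set

$$\mathcal C_t=\{M\in\mathcal M_t:|M-\widehat M^0_t|\le(C_2+1)/n\}.$$

Assume that the decoder has estimates $\widehat M^i_{t'}\in\mathcal C_{t'}$ for all $i$ and all $t'<t$, with error $O(\varepsilon)$ in $\|\cdot\|_k$. Complete them to lists $\widehat S^i$ with the entries of $\widehat S^0$. Replacing $S^i$ by $\widehat S^i$ in (5) causes an error $O(\varepsilon)$ in $\|\cdot\|_k$.

After this replacement, the decoder can compute the second sum. The first sum, divided by $n$, lies in the convex hull of Lemma A.2 for the lists $\widehat S^0,\dots,\widehat S^k$. The decoder knows these lists, and hence knows the cover. We send the index of a nearby point of the cover. The decoder evaluates (5) and projects each result onto $\mathcal C_t$, which does not increase the error. This completes the induction step.

After $l$ steps, $\widetilde O(1+(n\varepsilon)^{-\alpha})$ bits determine $(f_P(X^i))_{i\le k}$ within $C_3\varepsilon$ in $\|\cdot\|_k$.

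*Proof of Theorem 4.1.* Take $k$ memorizable questions. Lemma 3.2 gives $\log k\le C\log(1/\varepsilon)$. By Proposition 3.1(2), there are $e^{k/8}$ prompts whose outputs are pairwise at least $\varepsilon$ apart in $\|\cdot\|_k$. Apply the encoding with $\varepsilon/(3C_3)$ in place of $\varepsilon$. These prompts receive different descriptions, so $k\le\widetilde O(1+(n\varepsilon)^{-\alpha})$. Lemma 3.2 transfers the bound to $H$ and supplies the bound $\widetilde O(n)$. ∎

*Proof of Proposition 5.1.* In both cases, the moments of the prompt states entering each layer do not depend on the input. For fixed $n$, the outputs are $C$-Lipschitz functions of these moments. A $c\varepsilon$-net of $\mathcal M$ therefore gives a uniform cover of logarithmic size $O(D^d\log(1/\varepsilon))$. ∎

## B Proof of the Lower Bounds

We treat Theorems 4.2 and 5.2 together. The sequence is $[P,X]$ in the unmasked case and $[X,P]$ in the masked case. We use the inputs $X=[x,\dots,x]$ and read the first entry of the last column.

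### B.1 Generic Weights

Fix a neuron of the first layer, with incoming weights $w$, bias $\beta$ and outgoing weights $v$. The symbols $A^i$, $B^i$ and $\Gamma$ refer to the first layer. Let $B=\sum_iB^i$, and let $B_t$ be the corresponding sum in layer $t$. Put

$$\bar w=(I+B)^\top w,\qquad p^*=-\beta\bar w/|\bar w|^2,\qquad r_0=|p^*|.$$

A token $p$ with context $\mu$ gives this neuron the pre-activation

$$a(p,\mu)=\langle w,p-p^*\rangle+E(p,\mu),\qquad E(p,\mu)=\langle w,\Gamma(p,\mu)-Bp^*\rangle.$$

We have $E(\cdot,\delta_{p^*})=0$. In particular, the neuron is at its kink on the *constant sequence* $[p^*,\dots,p^*]$.

The effect of a small added mass at $x$ is $u(p,x;\mu)=\partial_\sigma E(p,\mu+\sigma\delta_x)|_{\sigma=0}$. At $\mu=\delta_{p^*}$ it equals

$$u(p,x)=\sum_ie^{\langle A^ip,\,x-p^*\rangle}\langle w,B^i(x-p^*)\rangle.$$

Consider positive measures on $\mathcal B$ with mass in $[1/2,2]$. For these, the derivatives of any fixed order of $\Gamma$, $E$ and $u$ in $(p,x)$ are bounded, and are Lipschitz in $\mu$ for the total variation norm.

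Define $\Theta(x)\in\mathbb R\times w^\perp$ as the pair formed by $u(p^*,x)$ and the projection of $\nabla_pu(p^*,x)$ onto $w^\perp$. For $t\ge2$, let $J_t$ be the Jacobian of the MLP of layer $t$ on the constant sequence. Let $\Pi(\sigma)$ be the first entry of

$$J_l(I+\sigma B_l)\cdots J_2(I+\sigma B_2)\,v.$$

Put $\varphi^*=\Pi(1)-\Pi(0)$ in the unmasked case, and $\varphi^*=\Pi'(0)$ in the masked case.

**Lemma B.1.** Almost every transformer has the following properties.

1. The vectors $w$, $\bar w$ and $B^\top w$ are nonzero, and no other neuron has zero pre-activation on the constant sequence.
2. $\varphi^*\ne0$.
3. The Jacobian determinant of $\Theta$ is not identically zero.

*Proof.* (1) The three vectors are nonzero polynomials in the weights. Every other pre-activation is the sum of its own bias and a quantity that does not depend on that bias.

(2) For each gate pattern, $\varphi^*$ is a polynomial in the weights. Set $W_1=0$ in the layers $t\ge2$ and $B_t=0$ for $t\ge3$. The polynomial becomes the first entry of $B_2v$, so it is nonzero.

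(3) The Jacobian of $\Theta$ at $x$ is singular exactly when $\nabla_x(\langle e,\nabla_pu\rangle+\sigma u)=0$ for some nonzero pair $(e,\sigma)\in w^\perp\times\mathbb R$. Equivalently,

$$\det\begin{pmatrix}\nabla_x\nabla_p^\top u&\nabla_xu\\ w^\top&0\end{pmatrix}=0\quad\text{at }(p^*,x).$$

When $\beta=0$ we have $p^*=0$, and this determinant is a polynomial in $x$ and the remaining weights. To see that it is nonzero, take $|w|=1$, $B^i=ww^\top$ and $\sum_iA^i=I$. The last choice is possible because $hs\ge d$. Then

$$\langle e,\nabla_pu\rangle+\sigma u=\langle w,x\rangle(\langle e,x\rangle+\sigma h),$$

whose gradient at $x=w$ is $e+\sigma hw\ne0$.

So for almost all remaining weights, the determinant is nonzero at $\beta=0$ for some $x$. It is analytic in $\beta$, and is therefore nonzero for almost every $\beta$. ∎

Fix such a transformer, and fix $r>r_0$.

### B.2 The Later Layers

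Let $\Phi(Z)$ be the output entry as a function of the sequence $Z=(Z_1,\dots,Z_{\bar n})$ leaving the first layer. Let $Z^*$ be the image of the constant sequence under the first layer. For $\bar n/2\le j<\bar n$, put $\Phi_j=n\nabla_{Z_j}\Phi$.

**Lemma B.2.** There is a max-norm neighborhood of $Z^*$, with radius independent of $n$, on which the following hold.

1. The maps $\Phi$ and $\Phi_j$, and their derivatives of any fixed order, are bounded for the max norm uniformly in $n$ and $j$.
2. $|\Phi_j(Z)-\Phi_{j+1}(Z)|\le C(|Z_j-Z_{j+1}|+1/n)$ when $j+1<\bar n$.
3. $\langle\Phi_j(Z^*),v\rangle=\varphi^*+O((\bar n-j)/n)$.

*Proof.* Fix the gates at their values on the constant sequence, and allow complex $Z$. In a small max-norm neighborhood of $Z^*$, all logits of a head are close to one common value, so the averaged denominators stay away from zero. By induction on the layers, the network is holomorphic and bounded there and satisfies (1), uniformly in $n$. By Lemma B.1(1), it agrees with the true network for real $Z$.

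By (1), changing $Z_j$ alone by $e$ changes the states at other positions by $O(|e|/n)$. Here we use that every position that sees $j$ sees at least $\bar n/2$ tokens. Thus $|\Phi_j|\le C$, and Cauchy's estimates on a smaller neighborhood give item 1.

Next exchange $Z_j$ and $Z_{j+1}$, and call the result $Z'$. Without a mask, $\Phi$ is unchanged. With a mask, each exchanged token gains or loses one visible token, and every other token sees the same tokens as before. By (1), the states of the two exchanged tokens move by $O(1/n)$ and all later states move by $O(n^{-2})$. So $\Phi(Z)-\Phi(Z')=O(n^{-2})$ on the complex neighborhood. Cauchy's estimate gives $|\Phi_j(Z)-\Phi_{j+1}(Z')|\le C/n$. Item 1 now gives item 2.

At $Z^*$ all values coincide, so changes in the logits have no first-order effect. Let $\mathsf T$ be the matrix whose row $j$ averages over $T_j$. Layer $t$ linearizes to $\dot Z_j\mapsto J_t(\dot Z_j+B_t(\mathsf T\dot Z)_j)$. Therefore

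$$\langle\Phi_j(Z^*),v\rangle=n\,\Pi(\mathsf T)_{\bar n,j}.$$

Without a mask, $(\mathsf T^q)_{\bar n,j}=1/\bar n$ for all $q\ge1$. With a mask, $\mathsf T_{\bar n,j}=1/\bar n$ and $(\mathsf T^q)_{\bar n,j}\le(\bar n-j+1)^{q-1}(2/\bar n)^q$. Both cases give item 3. ∎

### B.3 A Reference Prompt

We fix, in this order, a point $x^*$, a ball $V$ around it, a small $\varrho>0$, a large $Q$, and a small $\kappa>0$. Until Section B.6, constants do not depend on $\varrho$, $Q$ or $\kappa$.

**The inputs.** Choose an open cone of vectors $z$ on which $|\langle w,z\rangle|$, $|\langle\bar w,z\rangle|$ and $|\langle w,Bz\rangle|$ are all at least $c|z|$. Since $\Theta$ is analytic, there are points $x^*$ arbitrarily close to $p^*$ such that $x^*-p^*$ lies in this cone and $\Theta'(x^*)$ is invertible. Take one sufficiently close to $p^*$.

Take $V$ so small that $V-p^*$ lies in the cone and $\|\Theta'(x^*)^{-1}\Theta'(x)-I\|\le1/4$ on $V$. Every map sufficiently $C^1$-close to $\Theta$ is then a diffeomorphism from $V$ onto its image.

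All tokens below are close to $p^*$. They therefore lie in $\mathcal B$, Lemma B.2 applies, and only the chosen neuron can change its gate.

**The blocks.** For $0<\eta\le\varrho/Q$, let $\Omega$ be the set of points $\omega=(y_\omega,b_\omega)$ of the lattice $Q\eta\mathbb Z^d$ in the cube $[-\varrho,\varrho]^d\subset w^\perp\times\mathbb R$. Put

$$N=|\Omega|,\qquad \ell=\lfloor\kappa n/(2^{d+1}N)\rfloor,$$

and assume $\ell\ge1$. Each $\omega$ receives a block of $2^{d+1}\ell$ consecutive prompt positions, the first of which is $j(\omega)$. Sort the blocks by the first coordinate of $y_\omega$, and place them consecutively just before the last prompt position. We call their union the *window*. The sorting gives

$$|j(\omega)-j(\omega')|/n\le C\kappa\,(|y_\omega-y_{\omega'}|+Q\eta)/\varrho.\tag{6}$$

Outside the window, set $p_j=p^*$. In block $\omega$, set

$$p_j=p^*+y_\omega+\theta_j\hat w,\qquad \hat w=w/|w|^2,$$

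with scalars $\theta_j$ to be determined.

Let $\nu_j=\frac1n\sum_i\delta_{p_i}$, where the sum runs over the prompt positions in $T_j$. The context of prompt position $j$ is then $\mu_j(x)=\nu_j+\frac mn\delta_x$, since $\Gamma$ ignores the total mass. In the window, the total variation distances satisfy

$$\|\nu_j-\delta_{p^*}\|\le C\kappa,\qquad\|\nu_j-\nu_{j'}\|\le|j-j'|/n.$$

Since $1/n\le\kappa$, the function $E(\cdot,\mu_j(x^*))$ is $O(\kappa)$ in $C^1$.

We choose the $\theta_j$ so that

$$a(p_j,\mu_j(x^*))=-b_\omega/n\qquad\text{for every }j\text{ in block }\omega.\tag{7}$$

This is the system $\theta_j=-b_\omega/n-E(p_j,\mu_j(x^*))$. Its right side is continuous in $\theta$ and is $O(\kappa)$ whenever $\max_j|\theta_j|\le\varrho$. For small $\kappa$, Brouwer's theorem gives a solution, with $|\theta_j|\le C\kappa$. Subtracting the equations for $j$ in block $\omega$ and $j'$ in block $\omega'$, and absorbing the term $C\kappa|\theta_j-\theta_{j'}|$, gives

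$$|\theta_j-\theta_{j'}|\le C\big(\kappa|y_\omega-y_{\omega'}|+|j-j'|/n\big).\tag{8}$$

**The response to the input.** By (7), the pre-activation at position $j$ in block $\omega$ is $(U_j(x)-b_\omega)/n$, where

$$U_j(x)=n\big[E(p_j,\mu_j(x))-E(p_j,\mu_j(x^*))\big]=m\big[u(p_j,x;\nu_j)-u(p_j,x^*;\nu_j)\big]+O(1/n).$$

This estimate and the norms below are in $C^{d+2}(V)$. Put

$$U^*_y(x)=m[u(p^*+y,x)-u(p^*+y,x^*)],\qquad R_j=U_j-U^*_{y_\omega}.$$

The difference $u(p^*+y+\theta\hat w,\cdot\,;\nu)-u(p^*+y,\cdot)$ and its $y$-derivatives are $O(|\theta|+\|\nu-\delta_{p^*}\|)$. It is also Lipschitz in $\theta$ and $\nu$. With (8), this gives

$$\|R_j\|\le C\kappa,\qquad\|R_j-R_{j'}\|\le C\big(\kappa|y_\omega-y_{\omega'}|+|j-j'|/n\big).$$

In particular, $p_j$, $\nu_j$ and $U_j$ vary by $O(1/N)$ within a block. Write $U_\omega$ and $R_\omega$ for the values at $j(\omega)$. By (6), if $\kappa$ is small enough in terms of $\varrho$ and $Q$, then

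$$\|R_\omega\|\le\varrho,\qquad\|R_\omega-R_{\omega'}\|\le\varrho\,(|y_\omega-y_{\omega'}|+\eta).\tag{9}$$

### B.4 Writing One Bit in Each Block

We use Prouhet's classical partition. Split $\{0,\dots,2^{d+2}-1\}$ according to the parity of the binary digit sum, and subtract the overall mean. Call the resulting sets $O^+$ and $O^-$.

The polynomial $\prod_{i=0}^{d+1}(1-z^{2^i})$ vanishes to order $d+2$ at $1$. Hence $O^+$ and $O^-$ have equal power sums in degrees $0,\dots,d+1$. Each has $2^{d+1}$ elements and sum zero. It follows that

$$\psi(z)=\sum_{o\in O^+}\operatorname{ReLU}(z-o)-\sum_{o\in O^-}\operatorname{ReLU}(z-o)$$

is nonzero and supported in $[-2^{d+1},2^{d+1}]$. Two integrations by parts give

$$\int z^q\psi(z)\,dz=0\qquad\text{for }0\le q<d.\tag{10}$$

For $\xi\in\{\pm\}^\Omega$, define a prompt $P^\xi$ as follows. In block $\omega$, assign each $o\in O^{\xi_\omega}$ to $\ell$ positions. Move the reference tokens at these positions by

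$$-\frac{\eta\,o}{n\gamma_\omega}\,\hat w,\qquad\text{where }\gamma_\omega=\big\langle\nabla_pa\big(p_{j(\omega)},\mu_{j(\omega)}(x^*)\big),\hat w\big\rangle=1+O(\kappa).$$

Let $F_\xi(x)$ be the resulting output entry.

**Lemma B.3.** There are functions $\varphi_\omega$, uniformly bounded in $C^{d+2}(V)$ and satisfying $|\varphi_\omega|\ge|\varphi^*|/2$, with the following property. Put $\psi_\omega=\varphi_\omega\cdot\psi((U_\omega-b_\omega)/\eta)$. Then, uniformly on $V$,

$$F_\xi-F_{\xi'}=\frac{\ell\eta}{n^2}\sum_\omega\frac{\xi_\omega-\xi'_\omega}2\,\psi_\omega+O\Big(\frac1{nN}\Big).$$

*Proof.* Write $\approx$ for equality up to $O(1/(nN))$. Since $N\le n$, this absorbs errors of order $n^{-2}$.

**The first layer.** Let $g$ be one of the integrands in $\Gamma$. Moving a token $p_i$ by $e_i=O(1/n)$ changes $g(p_i)$ by $g'(p_i)e_i+O(n^{-2})$. Within a block, $g'(p_i)$ is constant up to $O(1/N)$, and the $e_i$ sum to zero. So the complete blocks together change $\int g\,d\nu_j$ by $O(1/(nN))$. At most one block is partly visible from $j$. It has at most $n/N$ tokens, so it also contributes $O(1/(nN))$. Every position that sees a moved token has a context of mass at least $1/2$.

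Let $z_j$ and $Z_j$ be the input and output of the first MLP under the reference prompt, and use a superscript $\xi$ for $P^\xi$. Outside the window, the previous paragraph gives $Z_j^\xi\approx Z_j$. At a position of block $\omega$ that was assigned $o$, it gives

$$z_j^\xi-z_j\approx\frac{\eta o}n\,g_\omega,$$

where $g_\omega$ is bounded and depends only on the block. The choice of $\gamma_\omega$ makes $\langle w,g_\omega\rangle=-1$.

On the region considered, the first MLP is an affine map plus $v\operatorname{ReLU}(\langle w,z\rangle+\beta)$. So there are bounded vectors $\tilde g_\omega$ such that

$$Z_j^\xi-Z_j\approx\frac{\eta o}n\,\tilde g_\omega+\frac vn\Big[\operatorname{ReLU}(U_\omega-b_\omega-\eta o)-\operatorname{ReLU}(U_\omega-b_\omega)\Big].\tag{11}$$

**A smooth base point.** Define $\bar Z_j(x)=Z_j(x)$ at the input positions and, in the masked case, at the prompt positions before the window. At all other positions, define $\bar Z_j(x)=Z_j(x^*)$. Then $\bar Z(x)-Z(x)=O(1/n)$ in the max norm.

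At positions of the first kind, the chosen neuron keeps its sign as $x$ ranges over $V$. Indeed, with $z=x-p^*$, its pre-activation is:

- $\langle w,z\rangle+O(\kappa)$ at an unmasked input position;
- $\langle\bar w,z\rangle$ at a masked input position;
- $\frac mj\big(\langle w,Bz\rangle+O(|z|^2)\big)$ at a masked position $j>m$ before the window.

These are nonzero by the choice of $x^*$, $V$ and $\kappa$. Hence all the $\bar Z_j$ have uniformly bounded derivatives on $V$. By Lemma B.2(1) and (3), the functions

$$\varphi_\omega(x)=\langle\Phi_{j(\omega)}(\bar Z(x)),v\rangle$$

have the stated bounds when $|x^*-p^*|$, $V$, $\varrho$ and $\kappa$ are small.

**The later layers.** Both $Z^\xi$ and $Z$ are within $O(1/n)$ of $\bar Z$. Lemma B.2(1) gives

$$\Phi(Z^\xi)-\Phi(Z)\approx\Phi'(\bar Z)[Z^\xi-Z].$$

The functional $\Phi'(\bar Z)$ is bounded for the max norm. We may therefore discard the positions outside the window and insert (11).

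Consecutive vectors $\bar Z_j$ in a block differ by $O(1/n)$. By Lemma B.2(2), $\Phi_j(\bar Z)$ varies by $O(1/N)$ in that block. Replacing it by $\Phi_{j(\omega)}(\bar Z)$ in all blocks costs $O(1/(nN))$ in total. The terms containing $\tilde g_\omega$ then cancel, because the offsets in a block sum to zero. We obtain

$$F_\xi-\Phi(Z)\approx\frac\ell{n^2}\sum_\omega\varphi_\omega\sum_{o\in O^{\xi_\omega}}\Big[\operatorname{ReLU}(U_\omega-b_\omega-\eta o)-\operatorname{ReLU}(U_\omega-b_\omega)\Big].$$

Subtracting the same formula for $\xi'$ proves the lemma. ∎

### B.5 Near Orthogonality

Fix a smooth function $0\le\chi\le1$ that is compactly supported in $V$ and equals $1$ near $x^*$.

**Lemma B.4.** If $\varrho$ is small and $Q$ is large, then for all real numbers $\lambda_\omega$,

$$\int\chi\Big(\sum_\omega\lambda_\omega\psi_\omega\Big)^2dx\ge c\eta\sum_\omega\lambda_\omega^2.$$

*Proof.* We show that the symmetric matrix $I_{\omega\omega'}=\int\chi\psi_\omega\psi_{\omega'}$ is diagonally dominant.

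**Diagonal entries.** For an orthonormal basis $e_2,\dots,e_d$ of $w^\perp$, use the coordinates

$$\zeta_1=U_\omega(x),\qquad\zeta_i=\langle e_i,\nabla_yU_y^*(x)\rangle\big|_{y=0}\quad(2\le i\le d).$$

By (9), the map $x\mapsto\zeta$ is within $O(\varrho)$ in $C^{d+2}(V)$ of $m(\Theta-\Theta(x^*))$, written in this basis. It is therefore a diffeomorphism whose inverse has uniformly bounded derivatives up to order $d+2$. It maps $x^*$ to $0$, and the image of $\{\chi=1\}$ contains a ball around $0$ whose radius does not depend on $\varrho$. Since $|b_\omega|\le\varrho$ and $\eta\le\varrho$, changing variables gives $I_{\omega\omega}\ge c\eta$.

**Entries with $y_\omega=y_{\omega'}$ and $\omega\ne\omega'$.** Here (9) gives $|U_\omega-U_{\omega'}|\le\eta$, while $|b_\omega-b_{\omega'}|\ge Q\eta$. For $Q>2^{d+2}+1$, the supports are disjoint and $I_{\omega\omega'}=0$.

**Entries with $\rho:=|y_\omega-y_{\omega'}|>0$.** Choose $e_2=(y_{\omega'}-y_\omega)/\rho$, and replace the second coordinate by $\zeta_2=(U_{\omega'}-U_\omega)/\rho$. By (9), Taylor's formula in $y$, and $\rho\ge\eta$, this changes the coordinate map by $O(\varrho)$ in $C^{d+2}(V)$. Thus

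$$I_{\omega\omega'}=\int\psi\Big(\frac{\zeta_1-b_\omega}\eta\Big)\,\psi\Big(\frac{\zeta_1+\rho\zeta_2-b_{\omega'}}\eta\Big)\,W(\zeta)\,d\zeta,$$

where $W$ has uniformly bounded support and uniformly bounded $C^d$ norm.

Integrate first in $\zeta_2$. The second factor is supported on an interval of length $O(\eta/\rho)$. By (10), we may subtract from $W$ its Taylor polynomial of degree $d-1$ on that interval. The inner integral is therefore $O((\eta/\rho)^{d+1})$. Integrating in the other variables gives

$$|I_{\omega\omega'}|\le C\eta\,(\eta/\rho)^{d+1}.$$

The entry vanishes unless $|b_\omega-b_{\omega'}|\le C\rho$. For each $y_{\omega'}$, this leaves at most $C\rho/\eta$ values of $b_{\omega'}$. Hence

$$\sum_{\omega'\ne\omega}|I_{\omega\omega'}|\le C\eta\,Q^{-d}\sum_{z\in\mathbb Z^{d-1}\setminus\{0\}}|z|^{-d}\le C\eta\,Q^{-d}.$$

For large $Q$, this is at most half of the diagonal entry. ∎

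### B.6 Counting the Prompts

The parameters $\varrho$, $Q$ and $\kappa$ are now fixed, and constants may depend on them. We have $\eta\ge cN^{-1/d}$ and $\ell\ge cn/N$.

By Proposition 3.1(2), there are $e^{N/8}$ sign vectors that pairwise differ in more than $N/4$ blocks. For any two of them, Lemmas B.3 and B.4 give

$$\sup_V|F_\xi-F_{\xi'}|\ge c\,\frac{\ell\eta}{n^2}\sqrt{\eta N}-\frac C{nN}\ge\frac cn\,N^{-1/\alpha}-\frac C{nN}.$$

Since $d\ge4$, we have $1/\alpha=\frac12+\frac3{2d}<1$. The first term therefore dominates for $N\ge N_0$. Thus $H(n,\varepsilon)\ge N/8$ whenever

$$N_0\le N\le c\,\min\{n,(n\varepsilon)^{-\alpha}\}.$$

As $\eta$ varies, $N$ takes every value $(2i+1)^d$ with $i\ge1$. If the minimum exceeds a large constant, we can therefore take $N$ proportional to it. Otherwise the claimed bound on $1+H$ is trivial. This proves Theorem 4.2 and the lower bound in Theorem 5.2. ∎

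## C Proof of Theorem 5.3

**Sensitivity.** Put $\sigma_j=1$ at the input positions and $\sigma_j=1/|T_j|$ elsewhere. Their sum satisfies $1\le\Sigma\le m+1+\log\bar n$. For $i\in T_j$ we have $1/|T_j|\le\min\{\sigma_i,\sigma_j\}$, and so

$$\frac{\sigma_i+\sigma_j}{|T_j|\,\sigma_i}\le2\sigma_j.$$

For two families of states $x$ and $x'$, define

$$Y_{ji}(x,x')=\frac{\Sigma\,\mathbf 1_{i\in T_j}}{|T_j|\,\sigma_i}\big(G_{ji}(x_j,x_i)-G_{ji}(x'_j,x'_i)\big).$$

If $|x_i-x_i'|\le\lambda\sigma_i$ and $|x_j-x'_j|\le\lambda\sigma_j$, then

$$|Y_{ji}(x,x')|\le2L\Sigma\lambda\sigma_j.\tag{12}$$

Draw $i$ with probability $\sigma_i/\Sigma$. The expectation of $Y_{ji}(x,x')$ is the difference between the two averages in (3). So a layer multiplies a uniform bound $\lambda$ by at most $3L^2\Sigma$. Under a common prompt, the states produced by any two inputs therefore differ at position $j$ by at most $\lambda_0\sigma_j$ in every layer, where $\lambda_0=2L(3L^2\Sigma)^l$.

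At the last position, $\sigma_{\bar n}=1/\bar n$. For $C_0$ large we have $\lambda_0\le\Lambda$. If $n\varepsilon\ge\Lambda$, then (2) shows that no output entry is used twice, so $k\le d$.

**The description.** Fix a prompt, and take $X^1$ as the reference input. Sample $q$ positions independently from the distribution above, and put $\theta=\sqrt{\log(2kl\bar n)/q}$.

Apply Proposition 3.1(4) to $Y_{ji}(x,x')$, where $x$ lists the true states for one of the $k$ inputs and $x'$ lists the reference states. Take a union bound over inputs, layers and positions $j$. We obtain a sample on which every empirical mean is within $CL\Sigma\lambda_0\theta\sigma_j$ of its expectation. In this appendix, $C$ is an absolute constant.

Record the sampled positions. At these positions and at the last one, also record the reference states and the reference averages of every layer, to precision $\theta/\bar n$. This takes at most

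$$C(q+1)\,l\,(d+d')\log(L\bar nq)$$

bits.

**The decoder.** Given an input, the decoder computes estimates $\hat x_j$ at the recorded positions only. It starts from the true input tokens and the recorded prompt tokens. In each layer, it estimates the average in (3) by the recorded reference average plus the empirical mean of $Y_{ji}(\hat x,\tilde x)$, where $\tilde x$ lists the recorded reference states. It then applies $F$.

Suppose that the errors entering layer $t$ are at most $\hat\lambda_t\sigma_j$. Initially $\hat\lambda_1\le\theta$, since $\sigma_j\ge1/\bar n$. Apply (12) once to the estimates and once to the rounded reference states, and add the sampling error. This gives

$$\hat\lambda_{t+1}\le3L^2\Sigma\hat\lambda_t+CL^2\Sigma\lambda_0\theta.$$

For $C_0$ large, it follows that $\hat\lambda_{l+1}\le\Lambda\theta$. The output error is thus at most $\Lambda\theta/\bar n$. It is less than $\varepsilon$ for

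$$q=1+\big\lceil\Lambda^2\log(2kl\bar n)/(n\varepsilon)^2\big\rceil.$$

The description then determines every answer that has margin $\varepsilon$. So the $2^k$ labelings require different descriptions, and $k$ is at most the number of recorded bits. This is the stated bound. ∎

*Proof of the upper bound in Theorem 5.2.* For a fixed transformer and fixed $m$, the quantity $\Lambda$ is polylogarithmic in $\bar n$. If $n\varepsilon\ge\Lambda$, then $K\le d$. Otherwise $\log\bar n=O(\log(1/\varepsilon))$. Lemma 3.2 also gives $\log k=O(\log(1/\varepsilon))$ for any $k$ memorizable questions. Theorem 5.3 then yields $K=\widetilde O(1+(n\varepsilon)^{-2})$. Lemma 3.2 transfers this bound to $H$ and supplies the bound $\widetilde O(n)$. ∎
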